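# Optimal Certificates for Maximin Robust Bayesian Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of certifying the robust expected information gain of Abdulsamad et al. (2026), which is Sibson's $\alpha$-mutual information $I_\alpha$. Their PAC-Bayes bound requires a tractable marginal likelihood and likelihood ratios bounded away from zero and infinity, and it spends order $\varepsilon^{-4}$ likelihood evaluations for accuracy $\varepsilon$. We prove a two-sided PAC-Bayes bound with absolute constants that holds for every model. With $\beta=\alpha/(1-\alpha)$, its cost per design is of order $e^{\max\{1,1/\beta\}I_\alpha}\,\varepsilon^{-\max\{2,\beta\}}$ times the PAC-Bayes complexity term. A lower bound for all adaptive procedures matches this up to a factor depending only on $\alpha$. In particular, the Monte Carlo rate $\varepsilon^{-2}$ is attainable without regularity assumptions exactly when $\alpha\le 2/3$. The construction rests on an identity that expresses $I_\alpha$ through a moment of the bias of a random coin, each flip of which costs one likelihood evaluation.

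## 1 Introduction

Bayesian experimental design uses a model to predict how much an experiment will reveal before resources are committed to it (Lindley, 1956). Two errors can spoil this prediction. The model may be wrong, and the information it predicts may be computed inaccurately. A guarantee for the selected design has to account for both.

Abdulsamad et al. (2026) treat the first error through a game in which nature perturbs the model within a Kullback–Leibler ball, and they identify the resulting objective with Sibson's $\alpha$-mutual information. For the second error they prove a PAC-Bayes lower bound based on nested Monte Carlo, their Proposition 6. This is the result that turns the robust objective into a finite-sample guarantee, and it has three limitations. It assumes bounded likelihood ratios, which excludes Gaussian linear regression. It uses the exact marginal likelihood and several model-dependent constants. Finally, its inner sample size grows with its outer sample size, so that accuracy $\varepsilon$ costs order $\varepsilon^{-4}$.

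We remove all three limitations. Write $\beta=\alpha/(1-\alpha)$, and let $\Lambda$ be the Kullback–Leibler complexity of the design policy plus $\log(8/\delta)$, where $1-\delta$ is the confidence. Our certificate is valid for every model and reaches accuracy $\varepsilon$ at the following expected cost per design, up to factors depending only on $\alpha$.

| Order | Cost |
|---|---|
| $0<\alpha\le 1/2$ | $e^{I_\alpha/\beta}\,\varepsilon^{-2}\,\Lambda$ |
| $1/2\le\alpha\le 2/3$ | $e^{I_\alpha}\,\varepsilon^{-2}\,\Lambda$ |
| $2/3\le\alpha<1$ | $e^{I_\alpha}\,\varepsilon^{-\beta}\,\Lambda$ |

The procedure needs no prior knowledge of $I_\alpha$, and every entry is optimal in the worst case.

Section 2 recalls the maximin problem and the existing bound. Section 3 gives the coin representation, and Section 4 derives an unbiased estimator from it. Section 5 contains the main theorem. Section 6 proves its optimality and treats the game at a fixed ambiguity radius. Sections 7 and 8 cover related work and limitations. All proofs are in the appendix.

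## 2 Background

Parameters $\theta\in\Theta$, designs $\xi\in\Xi$ and outcomes $x\in\mathcal X$ lie in standard Borel spaces. A *model* consists of a prior $p(\theta)$ and a jointly measurable likelihood $p(x\mid\theta,\xi)$, which is a density with respect to a $\sigma$-finite measure. We write $w=p(x\mid\theta,\xi)/p(x\mid\xi)$ for the likelihood ratio. For $\alpha\in(0,1)$, set

$$
\beta=\frac{\alpha}{1-\alpha},\qquad s=\frac1\beta,\qquad \bar\beta=\max\{1,\beta\},\qquad \bar s=\max\{1,s\}.
$$

Thus $1+s=1/\alpha$ and $s\bar\beta=\bar s$.

**Maximin Experimental Design.** The experimenter chooses a distribution $\pi$ over designs. Nature chooses $q(\theta,x\mid\xi)$ from the set $\mathcal Q_\rho(\pi)$ defined by $\mathbb E_\pi\,\mathbb D_{\rm KL}[q(\theta,x\mid\xi)\,\|\,p(\theta,x\mid\xi)]\le\rho$. The payoff is

$$
V(\pi,q)=\mathbb E_\pi\,\mathbb D_{\rm KL}\big[q(\theta,x\mid\xi)\,\|\,p(\theta)\,q(x\mid\xi)\big].
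$$

Lemma 1 and Proposition 1 of Abdulsamad et al. (2026) give

$$
\inf_{q\in\mathcal Q_\rho(\pi)}V(\pi,q)=\sup_{\beta>0}\big\{\mathbb E_\pi[I_\alpha(\xi)]-\beta\rho\big\}, \tag{1}
$$

where $I_\alpha$ is the $\alpha$-mutual information of Sibson (1969):

$$
I_\alpha(\xi)=-\beta\log g(\xi),\qquad g(\xi)=\mathbb E_{p(x\mid\xi)}\Big[\big(\mathbb E_{p(\theta)}[w^\alpha]\big)^{1/\alpha}\Big]\in(0,1]. \tag{2}
$$

It is finite, nonnegative, nondecreasing in $\alpha$, and at most Shannon's expected information gain.

**The Existing Certificate.** Fix a prior policy $\pi_0$, and let $\Pi$ be the set of policies with finite divergence from it. Let $\tilde I_\alpha$ be the nested estimator of (2) with $N$ outer and $M$ inner samples. Proposition 6 of Abdulsamad et al. (2026) states that, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies

$$
\mathbb E_\pi[\tilde I_\alpha-I_\alpha]\le\frac{\lambda L_f^2C_h^2}{4N}+\frac{\mathbb D_{\rm KL}[\pi\|\pi_0]+2\log(2/\delta)}{\lambda}. \tag{3}
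$$

Here $w$ is evaluated exactly and lies in an interval $[\tau,C_h]$ with $\tau>0$, on which $L_f$ is a Lipschitz constant of $\beta\log(\cdot)$. The size $M$ must exceed a model-dependent multiple of $N/\log(2/\delta)$.

**Computational Cost.** A procedure may sample the prior, simulate $x\sim p(x\mid\theta,\xi)$, and evaluate $p(x\mid\theta,\xi)$. Its *cost* is the number of simulations and likelihood evaluations. To define an estimator jointly measurably for all designs, we generate its randomness from a common seed. Our proofs use only its law at each fixed design.

## 3 Coin Representation of Robust Information Gain

The difficulty in (2) is that the inner expectation may be dominated by very rare parameters with very large likelihood. We avoid having to find them by counting only parameters whose likelihood does not exceed that of the parameter which generated the outcome.

**Definition 1 (Comparison coin).** Fix $\xi$. To *create* a coin, draw $\theta_0\sim p(\theta)$, $x\sim p(x\mid\theta_0,\xi)$ and an independent $U\sim\mathrm{Unif}(0,1)$, and compute $\ell_0=p(x\mid\theta_0,\xi)$. To *flip* it, draw a fresh $\theta\sim p(\theta)$, compute $\ell=p(x\mid\theta,\xi)$, and report heads with probability

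$$
(\ell/\ell_0)^\alpha\,\big(\mathbf 1\{\ell<\ell_0\}+U\,\mathbf 1\{\ell=\ell_0\}\big).
$$

Given $(\theta_0,x,U)$, the flips are independent with a common probability of heads, which we denote by $b$.

**Proposition 1 (Coin representation).** For every model, design and $\alpha\in(0,1)$, we have $b>0$ almost surely and

$$
\mathbb E[b^{\,s}]=\alpha\,e^{-sI_\alpha(\xi)}=:\gamma. \tag{4}
$$

Ignoring the larger likelihoods therefore changes $g(\xi)$ by exactly the known factor $\alpha$. The marginal likelihood is never evaluated.

## 4 Unbiased Monte Carlo Estimator

Learning a small bias $b$ takes about $1/b$ flips. We pay this price only for coins that first show heads, which keeps the expected cost bounded. The weight below is the classical inverse binomial estimator of a power of $b$ (see DeGroot, 1959).

**Definition 2 (Unbiased estimator $W$).** Let $k=\max\{1,\lfloor s\rfloor\}$. Create a comparison coin and flip it $k$ times. If any flip shows tails, set $W=0$. Otherwise flip until the next heads, let $G$ be the number of tails seen, and set

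$$
W=\prod_{j=1}^{G}\Big(1+\frac{k-s}{j}\Big).
$$

**Proposition 2 (Moments and cost of $W$).** Let $r=2$ if $s\ge1/2$ and $r=1/(1-s)$ otherwise. Let $\kappa=r-\bar\beta(r-1)$, which lies in $[0,1]$. For every model,

$$
W\ge0,\qquad \mathbb E[W]=\gamma,\qquad \mathbb E[W^r]\le2\gamma^\kappa,
$$

and the expected cost of $W$ is at most $k+3$. If $s\ge1$, then $W\le1$.

For $\alpha\le2/3$, both the variance and the expected cost are thus bounded uniformly over all models.

## 5 PAC-Bayesian Design Certificates

Additive accuracy for $I_\alpha$ requires relative accuracy for $\gamma$, whose size is unknown. We test a decreasing sequence of candidate values for $\gamma$, each with its own sample size and clipping level, and stop at the first one supported by the data.

**Definition 3 (Sequential estimator $\hat I_\alpha$).** Fix an accuracy $0<\varepsilon\le1/\bar s$ and a precision $\lambda\ge\bar s$. Put

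$$
\nu=5\lambda\beta,\qquad A=\lambda\varepsilon\,(5\beta/\varepsilon)^{\max\{2,\beta\}}.
$$

Let $W_1,W_2,\dots$ be independent copies of $W$. For $j=0,1,2,\dots$, define

$$
\gamma_j=\alpha e^{-sj/\lambda},\qquad N_j=\big\lceil A\gamma_j^{-\bar\beta}\big\rceil,\qquad Y_j=\sum_{i=1}^{N_j}\min\Big\{1,\frac{\nu W_i}{N_j\gamma_j}\Big\}.
$$

Return $\hat I_\alpha(\xi)=\hat\jmath/\lambda$, where $\hat\jmath$ is the first $j$ with $Y_j\ge\nu$.

**Theorem 1 (Two-sided PAC-Bayes bound for every model).** For every model and design,

$$
\mathbb E\exp\big\{\lambda\,|\hat I_\alpha(\xi)-I_\alpha(\xi)|\big\}\le8e^{\lambda\varepsilon}, \tag{5}
$$

and the expected cost of $\hat I_\alpha(\xi)$ is at most

$$
240\,\lambda\varepsilon\,\big(5\bar\beta/\varepsilon\big)^{\max\{2,\beta\}}\,e^{\bar sI_\alpha(\xi)}. \tag{6}
$$

For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies

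$$
\mathbb E_\pi\big|\hat I_\alpha(\xi)-I_\alpha(\xi)\big|\le\Delta(\pi):=\varepsilon+\frac{\mathbb D_{\rm KL}[\pi\|\pi_0]+\log(8/\delta)}{\lambda}. \tag{7}
$$

Taking $\lambda=\Lambda/\varepsilon$ gives accuracy $2\varepsilon$ for all policies with $\mathbb D_{\rm KL}[\pi\|\pi_0]+\log(8/\delta)\le\Lambda$, and (6) becomes the table in Section 1.

Because (7) is two-sided, it also bounds the loss from optimizing the certificate. Moreover, the certified payoff is achieved by the tilted posterior $p_\alpha(\theta\mid x,\xi)\propto p(\theta)\,p(x\mid\theta,\xi)^\alpha$, which does not depend on nature's choice.

**Corollary 1 (Maximin certificate and policy selection).** On the event in (7), the following hold for every $\pi\in\Pi$.

1. For every $\rho>0$ and $q\in\mathcal Q_\rho(\pi)$,
$$
V(\pi,q)\ge\mathbb E_\pi\mathbb E_q\Big[\log\frac{p_\alpha(\theta\mid x,\xi)}{p(\theta)}\Big]\ge\mathbb E_\pi[\hat I_\alpha]-\Delta(\pi)-\beta\rho .
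$$
2. If the Gibbs policy $\hat\pi\propto\pi_0\,e^{\lambda\hat I_\alpha}$ exists and belongs to $\Pi$, then $\mathbb E_{\hat\pi}[I_\alpha]\ge\mathbb E_\pi[I_\alpha]-2\Delta(\pi)$.

**An Estimator with Known Error Law.** For $\alpha>2/3$, the rate in (6) reflects models with heavy-tailed likelihood ratios. A variant retains the rate $\varepsilon^{-2}$ at every order under a weak moment condition, and in particular whenever (3) applies.

We first produce a bit with mean $\gamma$. If $s\ge1$, draw a Bernoulli variable with mean $W$. If $s<1$, create a comparison coin and apply the algorithm of Mendo (2019): at step $j$, flip the coin, return $1$ on heads, and on tails return $0$ with probability $s/j$, continuing otherwise. Following Huber (2017), we draw independent such bits until $N$ of them equal $1$. Let $R$ be a sum of independent standard exponential variables, one for each bit drawn, and set $\check I_\alpha(\xi)=\beta\log(\alpha R/N)$.

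**Proposition 3 (Model-independent error).** For every model and design, $\check I_\alpha(\xi)$ has almost surely finite cost, and $\check I_\alpha(\xi)-I_\alpha(\xi)$ has the law of $\beta\log(\Gamma_N/N)$ with $\Gamma_N\sim\mathrm{Gamma}(N,1)$. For any fixed $\lambda>0$, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies

$$
\mathbb E_\pi[\check I_\alpha-I_\alpha]\le\frac{\lambda\beta^2}{2N}+\frac{\mathbb D_{\rm KL}[\pi\|\pi_0]+\log(1/\delta)}{\lambda}. \tag{8}
$$

The expected cost is at most $(k+3)N/\gamma$ if $\alpha\le1/2$. If $\alpha>1/2$, it is at most $\big(2+\beta\,\mathbb E_{p(\theta,x\mid\xi)}[w^{1-s}]\big)N/\gamma$.

Under the assumptions of (3), the cost is therefore linear rather than quadratic in $N$, and the constants $L_f$ and $C_h$ have left the bound. Linear cost also holds whenever the $\chi^2$-divergence of $p(\theta,x\mid\xi)$ from the product of its marginals is finite, as it is in Gaussian linear regression.

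## 6 Optimal Computational Cost

Our lower bounds use *finite models*, with finite $\Theta$ and $\mathcal X$. The procedure is told these sets and the prior. It may query any arguments and adapt its queries across designs.

**Theorem 2 (Matching lower bound).** For each $\alpha\in(0,1)$ there are $c_\alpha,\varepsilon_\alpha>0$ with the following property. Let $n\ge1$, $B\ge1$, $0<\varepsilon\le\varepsilon_\alpha$ and $0<\delta\le1/200$. Consider finite models with $n$ designs and $\max_\xi I_\alpha(\xi)\le B$. Suppose that, on each of them, a procedure estimates all $n$ values $I_\alpha(\xi)$ to within $\varepsilon$ with probability at least $1-\delta$. Then its worst-case expected cost is at least

$$
c_\alpha\,n\,e^{\bar sB}\,\varepsilon^{-\max\{2,\beta\}}\log(n/\delta).
$$

Theorem 1 attains this order with uniform $\pi_0$, accuracy $\varepsilon/2$ and $\lambda=2\log(8n/\delta)/\varepsilon$, since a point mass has divergence $\log n$ from $\pi_0$. It is thus optimal simultaneously in the accuracy, the information, the confidence and the complexity term. The threshold in Proposition 2 is sharp as well. For $\alpha>2/3$, no unbiased estimator of $g$ has uniformly bounded variance and expected cost, because averaging it would contradict Theorem 2.

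**Fixed Ambiguity Radius.** So far the experimenter has fixed the order $\alpha$. Fixing the radius $\rho$ instead requires the supremum in (1), and this is much harder. Let $V_\rho(\xi)$ be the value of (1) at the point mass on $\xi$, and let $V_\rho^\star$ be its supremum over all policies.

**Theorem 3 (Cost of the maximin problem).** Fix $\rho>0$, $n\ge1$, $0<\delta\le1/8$, and $B=\log K$ for an integer $K\ge2$. Consider finite models with $n$ designs, each with Shannon expected information gain at most $B$. The task is to return a design $\hat\xi$ and a number $L$ such that $V_\rho^\star-\varepsilon\le L\le V_\rho(\hat\xi)$ with probability at least $1-\delta$. As $\varepsilon\to0$, its optimal worst-case expected cost is

$$
\exp\big\{(1+o(1))\,\rho B/\varepsilon\big\}.
$$

## 7 Related Work

The closest work is Abdulsamad et al. (2026), to whom the objective, the identity (1) and the PAC-Bayesian formulation are due. Their estimator analysis builds on Rainforth et al. (2018) and Hu et al. (2020). Kerrigan et al. (2026) argue that the final action should be fixed before nature moves, as it is in Corollary 1. They develop a different objective, which they estimate by nested Monte Carlo.

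For Shannon's expected information gain, Goda et al. (2020) reach cost $\varepsilon^{-2}$ by multilevel Monte Carlo, assuming moments of order above two for $w$ and $\log w$. Foster et al. (2020) reuse the generating parameter in a contrastive lower bound, an idea that Definition 1 shares. McAllester and Stratos (2020) show that distribution-free lower bounds on mutual information need exponentially many samples. Theorem 2 also allows likelihood evaluations, and it determines the joint dependence on information and accuracy. For bounded losses in Kullback–Leibler robust optimization, Li (2026) shows that sample sizes exponential in $\rho B/\varepsilon$ are necessary and sufficient, with the upper bound $\tilde O(B^2\varepsilon^{-2}e^{4\rho B/\varepsilon})$. Theorem 3 exhibits this phenomenon for the information payoff and gives the constant in the exponent.

Several of our tools are known. We use the power factory of Mendo (2019) and the Gamma scheme of Huber (2017) unchanged. Definition 3 combines sequential stopping in the manner of Dagum et al. (2000) with truncation for heavy tails (Catoni, 2012; Bubeck et al., 2013). Adaptive estimation from populations of coins is studied by Lee and Valiant (2021) and in *Where curvature matters in adaptive estimation of nested expectations* (arXiv:2612.50848). Our contributions are the identity (4), which reduces an arbitrary model to such a population, and the resulting certificates and matching cost bounds.

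## 8 Discussion

The robust expected information gain can be certified for every model whose likelihood can be simulated and evaluated. The optimal cost changes its dependence on the information at $\alpha=1/2$ and its dependence on the accuracy at $\alpha=2/3$. Beyond the second threshold, the accuracy exponent is the Lagrange multiplier of the ambiguity constraint.

Our results have some limitations. They concern expected numbers of model calls, and we report no numerical experiments. Optimality is in the worst case and up to factors depending on $\alpha$, so structured models may be much cheaper. The estimators are also discontinuous in the design. They suit policy search, but do not directly provide pathwise gradients.

## A Organization of the Appendix

- Appendix B proves the results of Sections 3–5.
- Appendix C constructs the hard models and proves Theorems 2 and 3.

When the design is fixed, we omit it and write $I=I_\alpha(\xi)$.

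## B Proofs of the Certificates

### B.1 Proof of Proposition 1

We use the randomized probability integral transform.

**Lemma 1 (Distributional transform, Rüschendorf, 2009).** Let $Z$ be a real random variable with law $P$, and let $U$ be an independent uniform variable on $(0,1)$. Then $F=P((-\infty,Z))+U\,P(\{Z\})$ is uniform on $(0,1)$. Almost surely, $Z$ equals the quantile function of $P$ evaluated at $F$.

Almost surely $0<p(x)<\infty$. Fix such an $x$, and write $w_0=w(\theta_0)$ and $m=\mathbb E_{p(\theta)}[w^\alpha]\in(0,1]$. Given $x$, the parameter $\theta_0$ follows the posterior, which has density $w$ with respect to the prior. The tilted posterior $P_\alpha$ has density $w^\alpha/m$. Definition 1 gives

$$
b=m\,w_0^{-\alpha}F_\alpha,\qquad F_\alpha=P_\alpha(w<w_0)+U\,P_\alpha(w=w_0).
$$

If $\theta_0$ is drawn from $P_\alpha$, then $F_\alpha$ is uniform by Lemma 1. The posterior and $P_\alpha$ have the same null sets, so $b>0$ almost surely. Since $1-\alpha s=\alpha$,

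$$
\mathbb E[b^s\mid x]
=m^s\,\mathbb E_{\theta_0\sim p(\theta)}\big[w_0^{\alpha}F_\alpha^s\big]
=m^{1+s}\,\mathbb E_{\theta_0\sim P_\alpha}\big[F_\alpha^s\big]
=\frac{m^{1+s}}{1+s}=\alpha\,m^{1/\alpha}.
$$

Averaging over $x$ and using (2) proves (4). ∎

### B.2 Proof of Proposition 2

For $c>-1$ and $0\le z<1$, the binomial series reads

$$
\sum_{n\ge0}z^n\prod_{j=1}^n\Big(1+\frac cj\Big)=(1-z)^{-1-c}.
$$

Take $c=k-s\in(-1,1)$, so that all factors are positive. Given $b$ and $k$ initial heads, $\mathbb P(G=n)=b(1-b)^n$. Hence $\mathbb E[W\mid b]=b^k\cdot b\cdot b^{-1-k+s}=b^s$, and $\mathbb E[W]=\gamma$.

Creating the coin costs two calls. The expected number of flips given $b$ is $k+b^k/b\le k+1$. This proves the cost bound.

If $s\ge1$, then $c\le0$, so $W\le1$ and $\mathbb E[W^2]\le\gamma$. In this case $\kappa=1$.

If $s<1$, then $k=1$. The inequality $1/j\le\log\frac{2j+1}{2j-1}$ gives

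$$
\prod_{j=1}^G\Big(1+\frac{1-s}j\Big)\le\exp\Big\{(1-s)\sum_{j=1}^G\frac1j\Big\}\le(2G+1)^{1-s}.
$$

We have $\mathbb E[2G+1\mid b]\le2/b$ and $r(1-s)\le1$. Jensen's inequality therefore yields

$$
\mathbb E[W^r\mid b]\le b\,(2/b)^{r(1-s)}\le2\,b^{1-r(1-s)}.
$$

For $s<1/2$, the last expression equals $2$, and $\kappa=0$. For $1/2\le s<1$, it equals $2(b^s)^\kappa$ with $\kappa=2-\beta\in[0,1)$. A second application of Jensen's inequality completes the proof. ∎

### B.3 Proof of Theorem 1

We first show that a test far from the true value rarely gives the wrong answer.

**Lemma 2 (Error of one test).** If $j/\lambda\le I$, then $\mathbb P(Y_j\ge\nu)\le e^{-2\lambda(I-j/\lambda-\varepsilon)}$. If $j/\lambda\ge I$, then $\mathbb P(Y_j<\nu)\le e^{-2\lambda(j/\lambda-I-\varepsilon)}$.

*Proof.* Put

$$
\eta=\frac{2s\varepsilon}5\le\frac25,\qquad z=\frac{\gamma}{\gamma_j}=e^{s(j/\lambda-I)},\qquad t=|\log z|,\qquad X=\frac{\nu W}{N_j\gamma_j}.
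$$

Both claimed bounds equal $\exp\{-\nu(2t/5-\eta)\}$.

Since $1/(r-1)=\max\{2,\beta\}-1$, the definition of $A$ gives $(\nu/A)^{r-1}=\eta/2$. By Proposition 2 and $N_j\ge A\gamma_j^{-\bar\beta}$,

$$
N_j\,\mathbb E[X]=\nu z,\qquad N_j\,\mathbb E[X^r]\le2\nu(\nu/A)^{r-1}\gamma_j^{\bar\beta(r-1)-r}\gamma^\kappa=\nu\eta z^\kappa .
$$

For $y\ge0$ and $1<r\le2$, we have $e^{\pm\min\{1,y\}}\le1\pm y+y^r$. For $y\le1$ this follows from $e^{\pm y}\le1\pm y+y^2$, and for $y>1$ from $y^r\ge y>1$. By independence,

$$
\mathbb E[e^{\pm Y_j}]\le\exp\big\{\pm\nu z+\nu\eta\max\{1,z\}\big\}. \tag{9}
$$

Suppose that $z=e^t\ge1$. Markov's inequality and (9) give $\mathbb P(Y_j<\nu)\le e^{-\nu((1-\eta)z-1)}$. Moreover, $(1-\eta)z-1\ge(1-\eta)t-\eta\ge2t/5-\eta$.

Suppose that $z=e^{-t}$ with $t\le2$. Then (9) gives $\mathbb P(Y_j\ge\nu)\le e^{-\nu(1-z-\eta)}$. By concavity, $1-e^{-t}\ge(1-e^{-2})t/2\ge2t/5$.

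Finally, suppose that $z=e^{-t}$ with $t>2$. The summands of $Y_j$ lie in $[0,1]$ and $\mathbb E[Y_j]\le\nu z$, so $\mathbb E[e^{tY_j}]\le e^{(e^t-1)\nu z}\le e^\nu$. Hence $\mathbb P(Y_j\ge\nu)\le e^{-\nu(t-1)}\le e^{-2\nu t/5}$. ∎

**Exponential Moment.** Let $D_+=\max\{0,\hat I-1/\lambda-I-\varepsilon\}$. For $u>0$, let $j$ be the least integer with $j/\lambda\ge I+\varepsilon+u$. The event $D_+\ge u$ forces $\hat\jmath>j$, and hence $Y_j<\nu$. By Lemma 2 it has probability at most $e^{-2\lambda u}$. Thus the procedure stops almost surely, and $\mathbb E[e^{\lambda D_+}]\le2$.

In the other direction, $\hat\jmath=j$ forces $Y_j\ge\nu$. Lemma 2 gives

$$
\mathbb E\big[e^{\lambda(I-\varepsilon-\hat I)}\mathbf 1\{\hat I<I-\varepsilon\}\big]\le\sum_{j:\,j/\lambda<I-\varepsilon}e^{-\lambda(I-\varepsilon-j/\lambda)}\le\frac1{1-e^{-1}}.
$$

Pointwise,

$$
e^{\lambda(|\hat I-I|-\varepsilon)}\le e\cdot e^{\lambda D_+}+e^{\lambda(I-\varepsilon-\hat I)}\mathbf 1\{\hat I<I-\varepsilon\}.
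$$

Since $2e+1/(1-e^{-1})<8$, this proves (5).

**Cost.** As $\bar s\le\lambda$ and $\bar s\varepsilon\le1$, Jensen's inequality and (5) give

$$
\mathbb E[e^{\bar s\hat I}]\le e^{\bar sI}(8e^{\lambda\varepsilon})^{\bar s/\lambda}\le8e\cdot e^{\bar sI}.
$$

Also $\alpha^{-\bar\beta}=(1+s)^{\bar\beta}\le e\bar s$. Therefore $\mathbb E[N_{\hat\jmath}]\le1+8e^2\bar sAe^{\bar sI}$.

The sizes $N_j$ are nondecreasing, so $N_{\hat\jmath}$ is a stopping time for the independent replications of $W$. By Wald's identity and $k+3\le4\bar s$, the expected cost is at most $4\bar s+32e^2\bar s^2Ae^{\bar sI}$. We have

$$
\bar s^2A=\lambda\varepsilon(5\bar\beta/\varepsilon)^{\max\{2,\beta\}}\ge25\lambda/\varepsilon\ge25\bar s,
$$

and $32e^2<237$. This proves (6).

**Change of Measure.** The last step is the standard PAC-Bayes argument (Alquier, 2024). It uses the Donsker–Varadhan inequality

$$
\mathbb E_Q[f]\le\mathbb D_{\rm KL}[Q\|P]+\log\mathbb E_P[e^f], \tag{10}
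$$

which holds for measurable $f$ whenever the right side is finite. By (5), Tonelli's theorem and Markov's inequality, $\mathbb E_{\pi_0}[e^{\lambda|\hat I_\alpha-I_\alpha|}]\le8e^{\lambda\varepsilon}/\delta$ with probability at least $1-\delta$. On this event, (10) gives (7) for all $\pi\in\Pi$. ∎

### B.4 Proof of Corollary 1

Let $f=\log(p_\alpha(\theta\mid x)/p(\theta))=\log(w^\alpha/m)$, with $m$ as in Appendix B.1. Under the nominal joint law,

$$
\mathbb E_p[e^{-sf}]=\mathbb E_{p(x)}[m^{1+s}]=e^{-sI}.
$$

Applying (10) to $-sf$ gives $\mathbb E_q[f]\ge I-\beta\,\mathbb D_{\rm KL}[q\|p]$. Averaging over $\pi$ and using (7) proves the second inequality of part 1. The first holds because the expected logarithmic score under $q$ is maximized by the forecast $q(\theta\mid x,\xi)$, whose score relative to the prior is $V(\pi,q)$.

For part 2, the Gibbs policy attains equality in (10) with $f=\lambda\hat I_\alpha$. It therefore maximizes $\mathbb E_\pi[\hat I_\alpha]-\Delta(\pi)$, and

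$$
\mathbb E_{\hat\pi}[I_\alpha]\ge\mathbb E_{\hat\pi}[\hat I_\alpha]-\Delta(\hat\pi)\ge\mathbb E_\pi[\hat I_\alpha]-\Delta(\pi)\ge\mathbb E_\pi[I_\alpha]-2\Delta(\pi).\qquad ∎
$$

### B.5 Proof of Proposition 3

For $s<1$ and a coin of bias $b$, Mendo's algorithm returns $1$ with probability $b^s$ and uses $b^{s-1}$ flips on average (Mendo, 2019, Theorems 1 and 2; the case $b=1$ is immediate). By Propositions 1 and 2, for every $s$ each bit has mean $\gamma$ and almost surely finite cost.

Thinning a unit-rate Poisson process with these bits gives a Poisson process of rate $\gamma$, whose $N$th arrival time is $R$. Hence $\gamma R\sim\mathrm{Gamma}(N,1)$. By (4), $\check I-I=\beta\log(\gamma R/N)$.

The digamma function satisfies $\psi(y)\le\log y$, so

$$
\log\mathbb E[e^{\lambda(\check I-I)}]=\log\frac{\Gamma(N+\lambda\beta)}{\Gamma(N)N^{\lambda\beta}}=\int_0^{\lambda\beta}\big(\psi(N+t)-\log N\big)\,dt\le\frac{\lambda^2\beta^2}{2N}.
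$$

Markov's inequality and (10) give (8), as in Appendix B.3.

The expected number of bits is $N/\gamma$. By Wald's identity, it remains to bound the expected cost of one bit. For $s\ge1$, this is Proposition 2.

For $s<1$, that cost is $2+\mathbb E[b^{s-1}]$. Fix $x$ and let $P_1$ be the posterior. Since $(w/w_0)^\alpha\ge w/w_0$ on $\{w\le w_0\}$,

$$
b\ge F_1/w_0,\qquad F_1=P_1(w<w_0)+U\,P_1(w=w_0).
$$

By Lemma 1, $F_1$ is uniform and $w_0$ is a nondecreasing function of it. Chebyshev's inequality for oppositely monotone functions gives

$$
\mathbb E[b^{s-1}\mid x]\le\mathbb E[w_0^{1-s}F_1^{s-1}\mid x]\le\mathbb E[w_0^{1-s}\mid x]\int_0^1u^{s-1}du=\beta\,\mathbb E[w_0^{1-s}\mid x].
$$

Averaging over $x$ completes the proof. ∎

## C Proofs of Optimality

### C.1 Random Partition Models

The hard models must not reveal their information content through the numerical values of the likelihood. Fix an erasure probability $\tau\in[0,1)$. For each design, fix a finitely supported law $\mu_\xi$ on $\{1,2,\dots\}\cup\{\infty\}$.

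For a large integer $d$, let $\Theta=[d]=\{1,\dots,d\}$ with the uniform prior, and let $\mathcal X=\{\bot\}\cup[d]^2$. Independently for each design and each index $i\in[d]$, draw the following:

- a *type* $J_i\sim\mu_\xi$;
- a map $h_i:\Theta\to[d]$, which has independent uniform values in $[J_i]$ if $J_i<\infty$ and is the identity otherwise;
- an independent uniform permutation $\sigma_i$ of $[d]$.

The likelihood at that design is

$$
p(\bot\mid\theta)=\tau,\qquad p((i,a)\mid\theta)=\frac{1-\tau}{d}\,\mathbf 1\{\sigma_i(h_i(\theta))=a\}.
$$

Let $f_{ia}$ be the prior mass of the cell $\{\theta:\sigma_i(h_i(\theta))=a\}$. By Hoeffding's inequality and a union bound, with probability tending to one as $d\to\infty$, every index of finite type has $J_i$ nonempty cells, all of mass $1/J_i+o(1)$. An index of infinite type has $d$ cells of mass $1/d$. Consequently,

$$
g(\xi)=\tau+\frac{1-\tau}d\sum_{i,a}f_{ia}^{1+s}\ \longrightarrow\ \tau+(1-\tau)\,\mathbb E_{\mu_\xi}[J^{-s}] \tag{11}
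$$

in probability, where $\infty^{-s}=0$.

In the associated *coin experiment*, each design has an unlimited supply of independent coins. Each coin has a hidden bias $1/J$ with $J\sim\mu_\xi$, and coins may be flipped in any adaptive order.

**Lemma 3 (Reduction to coins).** A procedure making at most $T$ calls to a random partition model can be simulated in the coin experiment, without knowledge of the laws $\mu_\xi$, using at most one flip per call. The real and simulated transcripts can be coupled to agree except with probability $O(T^2/d)$.

*Proof.* Treat each design separately, and answer calls as follows.

- A simulation at $\theta_0$ returns $\bot$ with probability $\tau$. Otherwise it returns a uniform pair $(i,a)$, to which we attach $\theta_0$ and a new coin. We halt if the index $i$ has been returned before.
- A likelihood query at $\bot$ returns $\tau$. A query at a pair that has not yet been returned gives $0$.
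- A query at a returned pair gives $(1-\tau)/d$ if $\theta$ is the attached $\theta_0$. For any other $\theta$, we flip the attached coin and answer $(1-\tau)/d$ on heads and $0$ on tails. This flip is reused if the query is repeated.

Halting because of a repeated index has probability at most $T^2/d$.

Consider an intermediate experiment that uses the actual partition model, but also halts at a repeated index and answers $0$ at pairs not yet returned. It has exactly the simulated law. Indeed, at most one value of each $\sigma_i$ is seen, and that value is uniform and independent of $(J_i,h_i)$. Given $J_i$, the events $h_i(\theta)=h_i(\theta_0)$ for distinct $\theta\ne\theta_0$ are independent with probability $1/J_i$.

Now condition on the intermediate transcript up to some call and on all maps $h_i$. Each $\sigma_i$ is uniform subject to at most one revealed value. If the next query is at a pair not yet returned, its true answer is therefore nonzero with probability at most $1/(d-1)$. A union bound over the $T$ calls completes the coupling. ∎

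### C.2 Proof of Theorem 2

Set $\tau=e^{-sB}$. Every partition model then has $g\ge\tau$, and hence $I_\alpha\le B$. We will choose an integer $J\ge1$ and numbers $0<v_0\le1/4$ and $0<u\le1$. Put $v_1=(1+u)v_0$. Draw independent fair bits $\zeta_\xi$, one for each design. Let $\mu_\xi$ put mass $v_{\zeta_\xi}$ on $J$ and the rest on $\infty$.

**Separation.** By (11), $g(\xi)$ converges to $g_{\zeta_\xi}$, where $g_\zeta=\tau+(1-\tau)v_\zeta J^{-s}$. Let $c=9s/(1-e^{-s})$, and suppose that

$$
v_0J^{-s}\le\tau,\qquad uv_0J^{-s}\ge c\,\varepsilon\tau. \tag{12}
$$

Then $g_1\le3\tau$. Since $B\ge1$, we also have $1-\tau\ge1-e^{-s}$. The two limiting values of $I_\alpha$ thus differ by

$$
\beta\log\frac{g_1}{g_0}\ge\beta\,\frac{g_1-g_0}{g_1}\ge3\varepsilon .
$$

Suppose a procedure as in the theorem has worst-case expected cost $C<\infty$. Stop it after $T=\lceil C/\delta\rceil$ calls, which raises its error probability to at most $2\delta$. Rounding each estimate to the nearer limiting value recovers all bits with probability at least $1-2\delta-o(1)$ as $d\to\infty$. By Lemma 3, for large $d$ there is a coin procedure that recovers all bits with probability at least $1-3\delta$. It uses at most $T$ flips, and at most $C+o(1)$ on average.

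**Information per Flip.** Once a coin has shown heads, its type is known, and its later flips have the same law under both values of the bit. After $t$ tails and no heads, the probability of heads is

$$
a_\zeta=\frac1J\cdot\frac{v_\zeta\,\omega}{1-v_\zeta(1-\omega)},\qquad \omega=(1-1/J)^t,
$$

with $0^0=1$. Thus $a_\zeta\le v_\zeta/J\le1/2$. If $\omega=0$, both probabilities vanish. Otherwise,

$$
\frac{a_1}{a_0}=1+\frac{u}{1-v_1(1-\omega)}\in[1,1+2u].
$$

Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, one flip contributes, in either direction, at most

$$
\frac{(a_1-a_0)^2}{a_0/2}\le D:=\frac{8u^2v_0}{J}.
$$

**Recovering All Bits.** The likelihood of a coin transcript is a product of one factor for each design and a factor that does not depend on the bits. The bits are therefore independent under the posterior. Let $L_\xi$ be the posterior log-odds of $\zeta_\xi=1$, and let $e_\xi=1/(1+e^{|L_\xi|})$ be the posterior probability of the less likely value. Let $T_\xi$ be the number of flips at design $\xi$. The chain rule for relative entropy gives

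$$
D\,\mathbb E[T_\xi]\ge\mathbb E[(2\zeta_\xi-1)L_\xi]=\mathbb E[\phi(e_\xi)],\qquad \phi(y)=(1-2y)\log\frac{1-y}{y},
$$

where the equality follows by conditioning on the transcript. On $(0,1/2]$, the function $\phi$ is nonnegative, decreasing and convex.

The success guarantee implies $\mathbb E\prod_\xi(1-e_\xi)\ge1-3\delta$. By Markov's inequality, with probability at least $1/2$ we have $\prod_\xi(1-e_\xi)\ge1-6\delta$. On that event, $\sum_\xi e_\xi\le-\log(1-6\delta)\le12\delta$, and Jensen's inequality gives $\sum_\xi\phi(e_\xi)\ge n\,\phi(12\delta/n)$. For $\delta\le1/200$,

$$
\phi(12\delta/n)\ge0.88\,\big(\log(n/\delta)-2.55\big)\ge\tfrac25\log(n/\delta).
$$

Summing over designs and letting $d\to\infty$, we obtain

$$
C\ge\frac{n\log(n/\delta)}{5D}. \tag{13}
$$

**Choice of Parameters.** Take $\varepsilon_\alpha=1/(8c)$ and use the following values. The implied constants depend only on $\alpha$.

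| Case | $J$ | $v_0$ | $u$ | $D$ |
|---|---|---|---|---|
| $s\ge1$ | $1$ | $\tau/4$ | $4c\varepsilon$ | $O(\varepsilon^2e^{-sB})$ |
| $1/2\le s<1$ | $\lceil e^B\rceil$ | $1/4$ | $8c\varepsilon$ | $O(\varepsilon^2e^{-B})$ |
| $s<1/2$ | $\lfloor e^B(4c\varepsilon)^{-\beta}\rfloor$ | $1/4$ | $1$ | $O(\varepsilon^\beta e^{-B})$ |

Condition (12) is immediate in the first case. In the second, it follows from $\tau/2\le J^{-s}\le\tau$. In the third, $(4c\varepsilon)^{-\beta}\ge4$, so $J\ge\frac12e^B(4c\varepsilon)^{-\beta}\ge e^B$ and $4c\varepsilon\tau\le J^{-s}\le\tau$. Substituting into (13) proves the theorem. ∎

### C.3 Proof of Theorem 3

**Upper Bound.** By (1), $V_\rho^\star=\max_\xi\sup_{\beta>0}\{I_\alpha(\xi)-\beta\rho\}\ge0$. Since $I_\alpha\le B$, values $\beta>B/\rho$ can be discarded. Let $\varepsilon'=\varepsilon-2\varepsilon^2$, and consider the grid $\beta_j=j\varepsilon'/\rho$ for $1\le j\le\lceil B/\varepsilon'\rceil$. By monotonicity of $I_\alpha$, rounding $\beta$ up to the grid loses at most $\varepsilon'$.

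For each design and grid point, apply Theorem 1 with accuracy $\varepsilon^2/2$ and

$$
\lambda=2\varepsilon^{-2}\log\big(8n\lceil B/\varepsilon'\rceil/\delta\big).
$$

These choices are admissible for small $\varepsilon$. By (5) and a union bound, all estimates are within $\varepsilon^2$ of the truth with probability at least $1-\delta$.

Let $\hat\xi$ be a design at which $\hat I_\alpha(\xi)-\beta\rho$ attains its maximum over designs and grid points, and let $L$ be that maximum minus $\varepsilon^2$. Then $V_\rho^\star-\varepsilon\le L\le V_\rho(\hat\xi)$. The grid satisfies $\varepsilon'/\rho\le\beta_j\le(B+1)/\rho$. By (6), the total expected cost for small $\varepsilon$ is at most $e^{\rho B/\varepsilon'}$ times a polynomial in $1/\varepsilon$.

**Lower Bound.** By making all designs identical, we may assume $n=1$. Fix $\chi>0$, and set

$$
t=(1+\chi)\varepsilon/B,\qquad v=2e^{-\rho/t}.
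$$

For small $\varepsilon$, we have $v<t<1$. Use partition models with $\tau=0$. Under hypothesis $H_0$, every index has type $K$. Under $H_1$, each index has type $1$ with probability $v$ and type $K$ otherwise. In both cases the index is independent of $\theta$ and has at most $K$ labels, so the Shannon information is at most $B$.

Under $H_0$, every admissible $q$ is absolutely continuous with respect to the model. Its posterior is therefore supported on a cell of prior mass $1/K+o(1)$. Hence $V_\rho^\star\ge B-o(1)$ with probability tending to one as $d\to\infty$.

Under $H_1$, the fraction $\hat v$ of indices of type $1$ lies in $[v/2,t]$ with probability tending to one. Let nature rescale the probabilities of the two groups of indices so that those of type $1$ have total probability $t$, keeping the prior and the labels unchanged. The divergence from the model is

$$
t\log\frac t{\hat v}+(1-t)\log\frac{1-t}{1-\hat v}\le t\log\frac2v=\rho .
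$$

Indices of type $1$ carry no information, so $V_\rho^\star\le(1-t)B=B-(1+\chi)\varepsilon$.

Suppose a procedure for the task has worst-case expected cost $C<\infty$, and stop it after $T=\lceil C/\delta\rceil$ calls. Comparing $L$ with $B-(1+\chi/2)\varepsilon$ tests $H_0$ against $H_1$ with both error probabilities at most $2\delta+o(1)$. By Lemma 3, the same holds in the coin experiment. There at most $T$ coins are used, so the two hypotheses can be coupled to agree except with probability $Tv$. Letting $d\to\infty$ gives $Tv\ge1-4\delta\ge1/2$, and hence

$$
C\ge\delta\Big(\frac14\exp\Big\{\frac{\rho B}{(1+\chi)\varepsilon}\Big\}-1\Big).
$$

Since $\chi>0$ was arbitrary, this matches the upper bound. ∎
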